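# Freezing of the latent partition in Bayesian inference for max-stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full likelihood inference and conditional simulation for max-stable processes rely on a Gibbs sampler for the unobserved partition of the sites into storms. We show that this sampler fails in high dimensions, even for data generated by the fitted model. We consider a Brown–Resnick process with any fractional variogram of exponent $\alpha\in(0,2)$, observed on a grid of $k$ sites in a square. For $\exp\{\sqrt k/(\log k)^C\}$ iterations, a sampler started in equilibrium keeps its initial number of storms with high probability, although this number is uncertain under the posterior. The same holds for every sampler that reallocates at most $k^{1-\varepsilon}$ sites per step. The failure carries over to the marginal scale parameter. Even after a perfect start, the computed posterior median is inefficient and the computed credible intervals undercover, by amounts that we determine. From other initial distributions, the chain looks stationary and overestimates all return levels by a power of $k$.

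## 1 Introduction

Max-stable processes are the standard models for spatial fields of maxima, and the Brown–Resnick process (Kabluchko et al., 2009) is among the most widely used. Its likelihood at $k$ sites is a sum over all partitions of the sites. A partition records which maxima were produced by the same event, or *storm*, and each summand is the joint likelihood of Stephenson and Tawn (2005). The sum cannot be evaluated directly unless $k$ is small.

Dombry et al. (2013) avoided the summation with a Gibbs sampler that reallocates one site at a time. Thibaud et al. (2016) combined it with updates of the parameters. Dombry, Engelke and Oesting (2017) developed this into a general Bayesian method and proved that the posterior median is asymptotically efficient for fixed $k$. In simulations from the logistic model, they found gains over pairwise likelihood that grow with $k$, and nearly correct coverage of credible intervals. The same sampler drives the stochastic EM algorithm of Huser et al. (2019), whose simulations use a number of Gibbs steps proportional to $k$.

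The efficiency theory concerns the exact posterior. It applies to the output of the algorithm only if the chain mixes in a feasible number of steps. To our knowledge, no result has been published on how this number depends on $k$.

In this paper we prove that it is at least $\exp\{k^{1/2-o(1)}\}$ for the planar Brown–Resnick process on a fine regular grid, with data drawn from the model. We also determine the effect on inference. A run of feasible length behaves like a single imputation of the number of storms. This number enters the likelihood of the marginal scale directly, so both efficiency and coverage are lost.

Two properties of the posterior cause the failure. First, the maxima reveal where one storm gives way to another. A false boundary across a region that belongs to a single storm has almost exponentially small probability in the width of the region. Second, the maxima do not reveal whether two separated regions belong to the same storm. The sampler has to explore both possibilities, but it can pass from one to the other only through a false boundary.

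Some earlier work is related. Wang and Stoev (2011) connected conditional sampling of max-linear models with the set covering problem. Tosh and Dasgupta (2014) constructed data sets on which Gibbs samplers for Gaussian mixtures are slow. The regions dominated by single storms were studied by Dombry and Kabluchko (2018). The observation that changes of storm leave a trace in increment statistics, through a local time, is due to Robert (2020) and, for two fractional fields in the plane, to Chenavier and Robert (2025). Those are limit theorems, whereas we need a large deviation bound that holds for any number of storms and any shape of the boundary. The general tools we use are standard. They include the bottleneck argument for Markov chains (Levin and Peres, 2017) and the replacement of a posterior draw by the true latent state.

Section 2 describes the model and the samplers, and Section 3 states the main results. The two properties of the posterior are formulated in Section 4 and used in Section 5 to prove the theorems. Section 6 discusses the scope of the results. The proofs for Section 4 are in the Appendix.

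## 2 Setting

### 2.1 Brown–Resnick processes, partitions and joint likelihoods

The sites are the $k=n^2$ points $(i/n,j/n)$, $1\le i,j\le n$, of $\mathcal X=[0,1]^2$. Let $\gamma(x)=\|x\|^\alpha/s$ and $H=\alpha/2$. Throughout, $(s,\alpha)$ lies in a compact set $\Theta_0\subset(0,\infty)\times(0,2)$. Positive constants $c,C$ may change from line to line, and they never depend on $n$.

Let $W$ be a continuous centered Gaussian field with $\operatorname{Var}\{W(x)-W(x')\}=\gamma(x-x')$ that vanishes at $o=(-1,-1)$. Put $f^\circ=W-\gamma(\cdot-o)/2$. The storms are the functions $f_j=u_j+f_j^\circ$, where the $f_j^\circ$ are independent copies of $f^\circ$ and $\{u_j\}$ is an independent Poisson process with intensity $\beta e^{-u}\,du$. Set
$$Y=\max_j f_j,\qquad Z=e^Y .$$
Then $Z$ is the Brown–Resnick process with margins $\mathbb P\{Z(x)\le z\}=e^{-\beta/z}$. Its return levels are proportional to the scale $\beta$, and a change of $\beta$ only shifts $Y$. The full parameter is $\theta=(\beta,s,\alpha)$. Conditioning on $Y$ or $Z$ always refers to the values at the sites.

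Two sites are in the same block of the random partition $T$ if the same storm attains the maximum at both. The joint likelihood of $Z$ and $T$ is
$$\mathcal L(z,\tau;\theta)=\beta^{|\tau|}e^{-\beta V(z)}\prod_{j=1}^{|\tau|}\{-\partial_{\tau_j}V(z)\},\tag{1}$$
where $|\tau|$ is the number of blocks and $V(z)=\mathbb E\max_x e^{f^\circ(x)}/z(x)$, with the maximum taken over the sites (Stephenson and Tawn, 2005).

The variable $\sup_{\mathcal X}|f^\circ|$ has all exponential moments, uniformly on $\Theta_0$. Since $\max_j\sup_{\mathcal X} f_j$ and $\max_j\inf_{\mathcal X} f_j$ have Gumbel distributions,
$$\mathbb P_\theta(\sup Y>y)\le C\beta e^{-y},\qquad \mathbb P_\theta(\inf Y<y)\le \exp(-c\beta e^{-y}),\qquad \sup_{\Theta_0}V(Z)\le Ce^{-\inf Y}.\tag{2}$$
Only finitely many storms exceed any given level on $\mathcal X$, so only finitely many attain the maximum somewhere.

By (1),
$$\mathbb E_\theta\exp\{w|T|-(e^w-1)\beta V(Z)\}=1,\qquad w\in\mathbb R.\tag{3}$$
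By (2), (3) and the Cauchy–Schwarz inequality, $|T|$ and $\beta V(Z)$ have an exponential moment that is bounded in $n$. Differentiating (3) shows that the score $|T|-\beta V(Z)$ for $\log\beta$ has mean zero and variance $\mathbb E_\theta|T|$. The Fisher informations for $\log\beta$ with and without the partition are therefore
$$I_{\rm com}=\mathbb E_\theta|T|,\qquad I_{\rm obs}=I_{\rm com}-\mathbb E_\theta\operatorname{Var}_\theta(|T|\mid Z).$$
They depend on $k$ but not on $\beta$. A single site carries information $1$, so $1\le I_{\rm obs}\le I_{\rm com}\le C$.

### 2.2 Bayesian inference and local samplers

Fix $\varepsilon\in(0,1/2)$ and a prior $\pi$ on $(0,\infty)\times\Theta_0$. A point mass is allowed and corresponds to conditional simulation. The true parameter $\theta^*=(\beta^*,s^*,\alpha^*)$ is drawn from $\pi$. Given $\theta^*$, the data are $N$ independent copies $Z^{(1)},\dots,Z^{(N)}$, with unobserved partitions $T^{(1)},\dots,T^{(N)}$. All limits are taken as $k\to\infty$ with
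$$1\le N=N_k\le k^{1/2-\varepsilon}.$$

Let $\Pi$ be the posterior distribution of $(\theta,\tau^{(1)},\dots,\tau^{(N)})$. We repeatedly use Bayes' formula in the following form:
$$\text{if }X\sim\Pi,\quad\text{then}\quad(X,\text{data})\overset d=\big((\theta^*,T^{(1)},\dots,T^{(N)}),\text{data}\big).\tag{4}$$

A *local sampler* is a Markov chain $X_t=(\theta_t,\tau_t^{(1)},\dots,\tau_t^{(N)})$ with two properties.

- Each transition kernel leaves $\Pi$ invariant.
- For all $i$ and $t$, the partitions $\tau_t^{(i)}$ and $\tau_{t+1}^{(i)}$ agree after removal of at most $k^{1-\varepsilon}$ sites.

The kernels may depend on the data and on $t$. They need not be reversible, and they may move $\theta$ arbitrarily. The algorithm of Dombry, Engelke and Oesting (2017) is a local sampler that reallocates one site of each partition per step. Its block and systematic scan versions are also covered, with a sweep counted as $k$ steps.

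We speak of a *perfect start* if, given the data, $X_0$ is an independent draw from $\Pi$.

## 3 Asymptotic results

The first result says that the number of storms is frozen.

**Theorem 1.** *There is a constant $C_0$, depending only on $\Theta_0$, such that the following holds with $t_k=\exp\{\sqrt k/(\log k)^{C_0}\}$ for any local samplers with a perfect start.*

*(i) Uniformly in $t\le t_k$ and $i\le N$,*
$$\mathbb P\big(|\tau_t^{(i)}|\ne|\tau_0^{(i)}|\big)\longrightarrow0 .$$

*(ii) The expected total variation distance*
$$\mathbb E\,\big\|\mathbb P(X_t\in\cdot\mid X_0,\mathrm{data})-\Pi\big\|_{TV}$$
*stays bounded away from $0$, uniformly in $t\le t_k$. If $N\to\infty$, it tends to $1$.*

**Remark 1.** Part (ii) is stronger than a lower bound on the usual mixing time, since it concerns typical initial states. It holds for every variogram in the family and for every prior as above.

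To isolate the effect on inference, we next take the situation most favorable to the algorithm. The dependence parameters are known, the start is perfect, and $\beta$ is updated exactly.

**Theorem 2.** *Let $(s,\alpha)$ be known, let $\beta$ have a gamma prior, and let $N\to\infty$. Consider a local sampler with a perfect start in which every step ends with a draw of $\beta$ from its full conditional distribution. Run it for a number of steps that tends to infinity and is at most $t_k$.*

*Then $\liminf I_{\rm com}/I_{\rm obs}>1$, and the median $\hat\beta$ of the simulated values satisfies*
$$\sqrt N\Big(\frac{2}{I_{\rm obs}}-\frac1{I_{\rm com}}\Big)^{-1/2}\Big(\frac{\hat\beta}{\beta^*}-1\Big)\overset d\longrightarrow\mathcal N(0,1).$$
*The equal-tailed credible interval computed from the run, with nominal level $2\Phi(z)-1$, contains $\beta^*$ with probability*
$$2\Phi\Big(\frac{z}{\sqrt{2I_{\rm com}/I_{\rm obs}-1}}\Big)-1+o(1).$$

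**Remark 2.** The proof shows that the exact posterior median has the smaller asymptotic variance $1/I_{\rm obs}$. Exact credible intervals have the nominal coverage by (4). The variance in Theorem 2 is the one familiar from a single proper imputation of missing data (Rubin, 1987).

Without a perfect start, the error can be unbounded.

**Theorem 3.** *Suppose that under the prior, $\beta$ is independent of $(s,\alpha)$ and has a density bounded below by $ce^{-C\beta}$ on $[1,\infty)$. Let $N\to\infty$. With probability tending to one, there is a set $\mathcal A$ of $N$-tuples of partitions with the following properties.*

*(i) Every local sampler started from $\Pi(\cdot\mid\mathcal A)$ stays within total variation distance $o(1)$ of this distribution, at all times $t\le\exp(k^{1/2-\varepsilon})$.*

*(ii) $\Pi(\beta\ge k^{\varepsilon/50}\mid\mathcal A)=1-o(1)$.*

*In contrast, a draw from $\Pi$ satisfies $\beta/\beta^*=1+O_P(N^{-1/2})$.*

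**Remark 3.** Gamma and log-normal priors satisfy the assumption. By (i) and (ii), the median of any such run exceeds $k^{\varepsilon/50}$ with probability tending to one, while the distribution of the chain shows no drift.

## 4 What the maxima reveal about the partition

### 4.1 A test for single storms

Let $e_1,e_2$ be the steps of the grid, and let $|x-x'|=n\|x-x'\|_\infty$ denote distance in grid units. Fix $\bar H<1$ with $H<\bar H$ on $\Theta_0$. We use the scales
$$L=\log n,\qquad \ell=\lceil L^\kappa\rceil,\qquad R=\ell^\kappa,\qquad m=R^\kappa,\qquad \eta=L/\ell,$$
where the integer $\kappa$ is sufficiently large in terms of $\Theta_0$ and $\bar H$. Let $Q_x$ be the set of sites $x'$ with $|x'-x|\le R$.

For a data vector $y$, put $\Delta y(x)=y(x+e_1)-2y(x)+y(x-e_1)$ and
$$\hat\varphi_x(y,\omega)=\ell^{-2}\sum_{\ell<i,j\le2\ell}\cos\{\omega\,\Delta y(x+ie_1+je_2)\}.$$
Let $\Omega\ni1$ be the finite set of frequencies provided by Lemma 3 in the Appendix. We call $y$ *regular at $x$ on the scale $v$* if

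- **(R1)** $|y(x')|\le L$ for all $x'\in Q_x$;
- **(R2)** $|y(x')-y(x)|\le vR^{\bar H}$ for all $x'\in Q_x$;
- **(R3)** $|\hat\varphi_x(y,\omega/v)-e^{-\omega^2/2}|\le\eta$ for all $\omega\in\Omega$.

An *$r$-square* is an $r\times r$ array $U$ of adjacent sites whose $R$-neighborhood lies in the grid. We say that $y$ *passes on $U$* if, for some $v\in\{i/n^2:1\le i\le n^2\}$, it is regular on the scale $v$ at every $x\in U$. This test does not involve $\theta$.

**Lemma 1.** *Fix $\theta$. With $\mathbb P_\theta$-probability tending to one, $Y$ passes on every square $U$ such that a single storm attains the maximum throughout the $R$-neighborhood of $U$.*

### 4.2 Boundaries between storms are visible

A block of a partition *owns* $U$ if it contains more than three quarters of the sites of $U$.

**Proposition 1.** *There is a constant $C_1$ such that, for all large $n$, all $\theta\in(0,\infty)\times\Theta_0$ and all $r$-squares $U$ with $r\ge\sqrt n$,*
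$$\mathbb P_\theta(Y\text{ passes on }U\text{ and no block of }T\text{ owns }U)\le\exp(-r/L^{C_1}).$$

### 4.3 The identity of storms is not visible

For small $\rho>0$, let $K=\lfloor1/\rho\rfloor$ and $\mathcal C_\rho=20\rho\,\mathbb Z^2\cap[1/3,2/3]^2$. For each $x\in\mathcal C_\rho$, fix a $\lceil\rho n\rceil$-square $U_x$ inside $\{\|\cdot-x\|_\infty\le\rho\}$. For $I\subset\mathcal C_\rho$, let $\mathcal A_I$ be the set of partitions in which the squares $U_x$, $x\in I$, have pairwise distinct owners.

**Proposition 2.** *For every $\theta$ there are $p,\rho_0>0$ such that the following holds for all large $n$ and all $\rho\in[n^{-1/4},\rho_0]$. With $\mathbb P_\theta$-probability at least $p$, there is a set $I\subset\mathcal C_\rho$ of size $K$ such that $Y$ passes on every $U_x$, $x\in I$, and*
$$\mathbb P_\theta(T\in\mathcal A_I\mid Y)\ge\delta:=\exp(-\rho^{-16}).$$

It is essential that $p$ does not depend on $\rho$.

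**Corollary 1.** *Let $T'$ be a copy of $T$ that is conditionally independent of $T$ given $Y$ under $\mathbb P_\theta$. Then $c_n(\theta)=\mathbb P_\theta(|T|\ne|T'|)$ satisfies $\liminf_n c_n(\theta)>0$. In particular, $\liminf(I_{\rm com}-I_{\rm obs})>0$.*

*Proof.* Fix $\rho\le\rho_0$ so small that $\mathbb P_\theta(|T|\ge K)\le p/4$ for all $n$. By Markov's inequality, $\mathbb P_\theta(|T|<K\mid Y)\ge1/2$ with probability at least $1-p/2$. By Proposition 2, $\mathbb P_\theta(|T|\ge K\mid Y)\ge\delta$ with probability at least $p$. Hence $c_n(\theta)\ge p\delta/2$ for large $n$. Finally, $I_{\rm com}-I_{\rm obs}=\mathbb E_\theta(|T|-|T'|)^2/2$. ∎

## 5 Proofs of the main results

Let $r\ge n^{1-\varepsilon/10}$. Let $\mathcal B_r$ be the set of states in which, for some $i$, some $r$-square on which $Y^{(i)}=\log Z^{(i)}$ passes has no owner in $\tau^{(i)}$. By (4) and Proposition 1,
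$$\mathbb E\,\Pi(\mathcal B_r)\le Nn^2\exp(-r/L^{C_1}).\tag{5}$$

**Lemma 2.** *Let $n$ be large, and let $U,U'$ be $r$-squares on which $Y^{(i)}$ passes. As long as a local sampler avoids $\mathcal B_r$, it cannot change whether $U$ and $U'$ have the same owner in $\tau^{(i)}$.*

*Proof.* Consider one step between two states outside $\mathcal B_r$. More than $r^2/2$ sites of $U$ belong to its owner both before and after the step. Since $r^2/2\ge k^{1-\varepsilon}$, one of them, say $x$, is not among the removed sites. Choose $x'\in U'$ in the same way. The step does not change whether $x$ and $x'$ lie in the same block. ∎

*Proof of Theorem 1.* Take $r=\lceil n/L\rceil$ and $C_0=C_1+2$. Let $g(y,\tau)\le|\tau|$ be the number of blocks of $\tau$ that own an $r$-square on which $y$ passes. By stationarity and (5), the chain avoids $\mathcal B_r$ up to time $t_k$ with probability tending to one. On this event, Lemma 2 gives
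$$g(Y^{(i)},\tau_t^{(i)})=g(Y^{(i)},\tau_0^{(i)})\qquad\text{for all }i\le N,\ t\le t_k.\tag{6}$$

Almost surely there are no ties at the sites, so each block of $T$ comes from a storm that is strictly maximal somewhere in $\mathcal X$. There are finitely many such storms. By continuity, each is maximal on an open set that does not depend on $n$. Since $(r+2R)/n\to0$, Lemma 1 yields $\mathbb P_\theta\{g(Y,T)=|T|\}\to1$ for every $\theta$. Integrating over $\pi$ and applying (4) at times $0$ and $t$ proves (i).

For (ii), fix $N_0\le N$ and let $J(X)$ be the vector of the numbers of blocks in the first $N_0$ partitions. By (i), $\mathbb P\{J(X_t)=J(X_0)\}\to1$. For a further independent draw $X'$ from $\Pi$, Jensen's inequality gives
$$\mathbb P\{J(X')=J(X_0)\}=\mathbb E\sum_j\Pi(J=j)^2\le\mathbb E\sum_j\mathbb P_{\theta^*}(J=j\mid\text{data})^2=\int\{1-c_n(\theta)\}^{N_0}\,\pi(d\theta).$$
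The difference of the two probabilities is a lower bound for the expected distance. By Corollary 1 and Fatou's lemma, the upper limit of the last integral is less than $1$ for $N_0=1$, and it tends to $0$ as $N_0\to\infty$. ∎

The remaining proofs use the notation
$$M=\sum_i|\tau^{(i)}|,\qquad S=\sum_iV(Z^{(i)}).$$
By (1), the likelihood depends on $\beta$ only through the factor $\beta^Me^{-\beta S}$.

For a fixed site $x$, the variables $\beta^*/Z^{(i)}(x)$ are independent and standard exponential. By (4), this remains true when $\beta^*$ is replaced by a posterior draw $\beta$. Comparing the two sample means gives
$$\beta/\beta^*=1+O_P(N^{-1/2}).\tag{7}$$

*Proof of Theorem 2.* The first claim follows from Corollary 1.

*Step 1: the run depends on the partitions only through $M_0$.* Define $g^\circ$ like $g$, but omit (R1) from the test. Since $N=o(n)$, (2) shows that (R1) holds everywhere in all replicates with probability tending to one. On that event $g^\circ=g$.

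The law of $d=|T|-g^\circ(Y,T)$ does not depend on $\beta$. Moreover $\mathbb Ed^2\to0$, because $\mathbb P(d=0)\to1$ and $|T|^2$ is uniformly integrable. By (4) and Chebyshev's inequality,
$$M_t-\sum_ig^\circ(Y^{(i)},\tau_t^{(i)})=N\,\mathbb Ed+o_P(\sqrt N).$$
With (6) we get $M_t=M_0+o_P(\sqrt N)$, where the probability bounds are uniform in $t\le t_k$.

The full conditional of $\beta$ is a gamma distribution with shape $M_t+O(1)$ and rate $S+O(1)$. Its quantile transform gives
$$S\beta_t=M_0+\sqrt{M_0}\,\{G_t+o_P(1)\},$$
with independent standard normal variables $G_t$. By Markov's inequality, the error term exceeds any fixed bound only at a vanishing fraction of the times. The empirical $\Phi(z)$-quantile of the run is therefore
$$\big[M_0+\sqrt{M_0}\,\{z+o_P(1)\}\big]/S.\tag{8}$$

*Step 2: the law of $M_0$.* Write $I_{\rm mis}=I_{\rm com}-I_{\rm obs}$ and
$$\Lambda(w)=\sum_i\log\mathbb E_{\theta^*}\big(e^{w|T^{(i)}|}\mid Z^{(i)}\big),\qquad \Delta_N=N^{-1/2}\{\Lambda'(0)-\beta^*S\}.$$
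For $|w|\le w_0$, the third derivative of each summand is bounded by $C\,\mathbb E(|T|^3e^{w_0|T|}\mid Z)$. For small $w_0$, this has bounded expectation. Taylor's formula and the law of large numbers now give, uniformly for bounded $h$,
$$\Lambda(h/\sqrt N)=h\Lambda'(0)/\sqrt N+h^2I_{\rm mis}/2+o_P(1),\qquad \beta^*S/N=I_{\rm com}+o_P(1).\tag{9}$$
By Lyapunov's theorem, $\Delta_N$ is asymptotically $\mathcal N(0,I_{\rm obs})$.

The log-likelihood ratio of $\beta^*e^w$ to $\beta^*$ is $\Lambda(w)-(e^w-1)\beta^*S$. At $w=h/\sqrt N$ it equals $h\Delta_N-h^2I_{\rm obs}/2+o_P(1)$. The posterior of $h$ is tight by (7), and the prior density is continuous and positive. Hence this posterior is asymptotically $\mathcal N(\Delta_N/I_{\rm obs},1/I_{\rm obs})$.

Given the data and the initial value $h$, the cumulant generating function of $M_0$ is $\Lambda(h/\sqrt N+\cdot)-\Lambda(h/\sqrt N)$. By (9), $(M_0-\beta^*S)/\sqrt N$ is then asymptotically $\mathcal N(\Delta_N+I_{\rm mis}h,\,I_{\rm mis})$. Unconditionally, it is asymptotically centered normal with variance
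$$\frac{I_{\rm com}^2}{I_{\rm obs}}+\frac{I_{\rm mis}^2}{I_{\rm obs}}+I_{\rm mis}=I_{\rm com}^2\Big(\frac2{I_{\rm obs}}-\frac1{I_{\rm com}}\Big).$$
Both $M_0/N$ and $\beta^*S/N$ equal $I_{\rm com}+o_P(1)$, so the two assertions follow from (8). ∎

*Proof of Theorem 3.* Take $\rho=n^{-\varepsilon/10}$ and $r=\lceil\rho n\rceil$. For each replicate in which the event of Proposition 2 occurs for $\theta=\theta^*$, let $I_i$ be a corresponding set. Otherwise put $I_i=\emptyset$. With probability tending to one, at least $N/L$ of these sets are nonempty. Put $\mathcal A=\prod_i\mathcal A_{I_i}$, so that $\mathbb P_{\theta^*}(\mathcal A\mid\text{data})\ge\delta^N$.

For a deterministic choice of $(I_i)$, consider the set of all $\theta$ with $\mathbb P_\theta(\mathcal A\mid\text{data})\ge\delta^N$. By (4), the probability that this set contains $\theta^*$ and has posterior mass less than $\delta^N$ is at most $\delta^N$. There are at most $(1+\rho^{-2K})^N=o(\delta^{-N})$ choices of $(I_i)$. Together with (5), this shows that with probability tending to one,
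$$\Pi(\mathcal A)\ge\delta^{2N}\ge\exp(-2n^{1-2\varepsilon/5}),\qquad \Pi(\mathcal B_r)\le\exp(-n^{1-\varepsilon/5}).$$

Start the chain from $\Pi(\cdot\mid\mathcal A)$. By invariance, the law of $X_t$ is bounded by the measure $\Pi/\Pi(\mathcal A)$. By Lemma 2, the chain cannot leave $\mathcal A$ without visiting $\mathcal B_r$. It thus leaves $\mathcal A$ by time $t$ with probability at most $(t+1)\Pi(\mathcal B_r)/\Pi(\mathcal A)$, which is $o(1)$ for $t\le\exp(n^{1-2\varepsilon})$. The bound on the law of $X_t$ now gives (i).

On $\mathcal A$ we have $M\ge KN/L$. By (2), $\sup_{\Theta_0}S\le NL$ with probability tending to one. Put $b=\sqrt K$, which exceeds $k^{\varepsilon/50}$ for large $k$. Comparing the intervals $(0,b)$ and $(3b,3b+1)$ gives, on $\mathcal A$,
$$\Pi(\beta<b\mid s,\alpha,\tau^{(1)},\dots,\tau^{(N)})\le\frac{b^M}{c\,(3b)^Me^{-4b(C+S)}}\longrightarrow0 .$$
This proves (ii). The last assertion is (7). ∎

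## 6 Discussion

Treating the partition as a latent variable makes each step of the algorithm tractable, but for Brown–Resnick data on a fine grid no polynomial number of local steps is enough. This holds even if all Gaussian probabilities in (1) are computed exactly and at no cost. It does not contradict the theory for fixed $k$, which concerns the exact posterior. Nor does it apply to the logistic model, on which most of the numerical evidence rests.

The results have several limitations. They are asymptotic, and the constants are too crude to predict the dimension at which freezing becomes visible. We prove no matching upper bound on the mixing time. We have not treated growing windows, unknown marginal shape parameters, or particular initial states such as the partition into singletons.

The proof indicates what a better algorithm needs, namely moves that reassign an entire region at once. Split–merge proposals (Jain and Neal, 2004) are not local in our sense, and the test of Section 4.1 identifies regions that such proposals should keep intact. Whether they lead to polynomial mixing is open. In the meantime, chains started with very different numbers of blocks are a more informative diagnostic than one long run.

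## Appendix A Proofs postponed from Section 4

We use standard facts on Gaussian measures (Bogachev, 1998). In particular, let $\xi$ be a centered Gaussian element, and let $h-h'$ have Cameron–Martin norm $\|h-h'\|_{CM}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P(\xi+h\in E)^2\le e^{\|h-h'\|_{CM}^2}\,\mathbb P(\xi+h'\in E).\tag{10}$$

We also use the Mecke formula (Last and Penrose, 2017, Chapter 4). It expresses the expectation of a sum over ordered $K$-tuples of distinct points of a Poisson process as an integral against the $K$-fold intensity, with the remaining points replaced by an independent copy of the process.

We write $\lambda=\gamma(e_1)^{1/2}$ and $\sigma^2=4-2^\alpha$, so that $\operatorname{Var}\Delta W(x)=\lambda^2\sigma^2$.

### A.1 Fine and coarse parts of a storm

We use a standard finite range decomposition. Let $\psi\ge0$ be smooth, radial and supported in the disk of radius $1/2$, with $\Psi=\psi*\psi$ satisfying $\Psi(0)=1$. By scaling,
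$$\gamma(x)=2c_{s,\alpha}\int_0^\infty\{1-\Psi(x/a)\}\,a^{\alpha-1}\,da .$$
For $\rho\in(0,1]$, let $\xi$ be the stationary centered Gaussian field with covariance $c_{s,\alpha}\int_0^\rho\Psi(x/a)a^{\alpha-1}da$. Let $\zeta$ be an independent centered Gaussian field with $\zeta(o)=0$, whose variogram is the part of the integral over $a>\rho$.

Since $\xi(o)$ is independent of $\xi$ on $\mathcal X$, we may write, on $\mathcal X$,
$$f^\circ=\xi+h^\circ,\qquad h^\circ=\zeta-\xi(o)-\gamma(\cdot-o)/2,$$
with independent summands. Accordingly $f_j=\xi_j+h_j$, where $h_j=u_j+h_j^\circ$. We call $\xi_j$ the *fine part* and $h_j$ the *coarse part* of the storm. Let $\mathcal X^+=[-1/2,3/2]^2$. The following hold uniformly on $\Theta_0$.

- **(D1)** The variance of $\xi$ is of order $\rho^\alpha$, and its variogram is at most $\gamma$. Its restrictions to sets at mutual distance at least $\rho$ are independent.
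- **(D2)** The field $h^\circ$ is smooth on $\mathcal X^+$, and its mean has bounded derivatives. Any partial derivative of order $q\in\{1,2,3,4\}$ has covariances bounded by $C\max(\rho,\|x-x'\|)^{\alpha-2q}$.
- **(D3)** For $g\in C^2(\mathcal X^+)$, the Cameron–Martin norm with respect to $\xi$ on $\mathcal X$ satisfies $\|g\|_{CM}\le C\rho^{-2}\|g\|_{C^2(\mathcal X^+)}$.

Property (D1) is immediate, and (D2) follows by differentiating under the integral. For (D3), the spectral density of $\xi$ at $w$ is a multiple of
$$\int_0^\rho\hat\psi(aw)^2a^{\alpha+1}\,da\ge c\rho^4(1+\|w\|)^{-4}.$$
Now multiply $g$ by a fixed cutoff function and apply Plancherel's identity.

By (D2) and the Sobolev embedding $H^4\subset C^2$, we have $\mathbb E\|h^\circ\|_{C^2(\mathcal X^+)}\le C\rho^{-4}$. By Jensen's inequality, $\mathbb E\exp(2\sup_{\mathcal X}h^\circ)\le\mathbb E\exp(2\sup_{\mathcal X}f^\circ)\le C$.

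### A.2 Proofs from Subsection 4.1

*Proof of Lemma 1.* Condition (R1) follows from (2). The storms that attain the maximum form a finite set that does not depend on $n$. It therefore suffices to show that $f^\circ$ satisfies (R2) and (R3) at all sites with probability tending to one.

Choose $v$ closest to $\lambda\sigma$, so that $v/(\lambda\sigma)=1+O(1/n)$. Since $R^{\bar H-H}\ge L^2$, (R2) fails at a given site with probability at most $e^{-cL^2}$.

The Gaussian variables $\Delta f^\circ(x)/v$ have mean $O(1/n)$ and variance $1+O(1/n)$. Their covariances are $O(|x-x'|^{\alpha-4})$ and hence summable, so their covariance matrix has bounded norm. Thus $\hat\varphi_x(f^\circ,\omega/v)$ is a $(C/\ell)$-Lipschitz function of a standard Gaussian vector, with mean $e^{-\omega^2/2}+O(1/n)$. By Gaussian concentration, (R3) fails at $x$ with probability at most $e^{-cL^2}$. A union bound over the sites completes the proof. ∎

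### A.3 The maximum of two storms

Let $d_1,d_2$ be consecutive unit increments of a fractional Brownian motion with variogram $|\cdot|^\alpha/2$. Define
$$\chi_\omega(a)=\cos\{\omega(|a-d_1|-2|a|+|a+d_2|)\}-\cos\{\omega(d_2-d_1)\},\qquad \nu_\alpha(\omega)=\mathbb E\int_{\mathbb R}\chi_\omega(a)\,da .$$
The integrand is bounded by $2$ and vanishes for $|a|>|d_1|+|d_2|$. Hence $\nu_\alpha(\omega)$ is jointly continuous in $(\alpha,\omega)$.

**Lemma 3.** *There is a finite set $\Omega\subset(0,\infty)$, containing $1$, such that $\max_{\omega\in\Omega}|\nu_\alpha(\omega/\sigma)|\ge c$ on $\Theta_0$.*

*Proof.* By compactness, it suffices to show that $\nu_\alpha\not\equiv0$ for each $\alpha$. Suppose that $\nu_\alpha\equiv0$. Consider the finite measure $\mathbb P\otimes da$ restricted to $\{|a|\le|d_1|+|d_2|\}$. By uniqueness of cosine transforms,
$$\Gamma_1=\big||a-d_1|-2|a|+|a+d_2|\big|\qquad\text{and}\qquad\Gamma_0=|d_2-d_1|$$
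have the same distribution under this measure.

Since $\int\{|a+p||a+q|-(a+p)(a+q)\}\,da=|p-q|^3/3$,
$$\mathbb E\int(\Gamma_1^2-\Gamma_0^2)\,da=\tfrac23\,\mathbb E\big(|d_1+d_2|^3-2|d_1|^3-2|d_2|^3\big)=\tfrac23\,(2^{3\alpha/2}-4)\,\mathbb E|d_1|^3 .$$
This forces $\alpha=4/3$.

In that case the independent Gaussian variables $d_1+d_2$ and $d_2-d_1$ have variances $2^\alpha/2>\sigma^2/2$. As $\Gamma_1\ge|d_1+d_2|-2|a|$, the set $\{\Gamma_1\ge y\}$ has mass at least $2\,\mathbb P(|d_1+d_2|\ge y+2)$. The mass of $\{\Gamma_0\ge y\}$ is $O(e^{-y^2/\sigma^2})$, which is smaller for large $y$. This is a contradiction. ∎

A *standard field* is a centered Gaussian field on $\mathbb Z^2$ that vanishes at $0$ and has variogram $\|\cdot\|^\alpha$.

**Lemma 4.** *Let $B_1,B_2$ be independent standard fields. Uniformly in $\alpha$, $\omega$, $|a_1-a_2|\le3L$ and $y\in(\ell,2\ell]^2\cap\mathbb Z^2$,*
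$$\mathbb E\cos\{\omega\,\Delta\max(a_1+B_1,a_2+B_2)(y)\}=e^{-\omega^2\sigma^2/2}+\frac{e^{-\omega^2\sigma^2/4}}{\sqrt{\pi\|y\|^\alpha}}\,\{\nu_\alpha(\omega)+o(1)\}.$$

*Proof.* The maximum is the half sum of the two fields plus $|D|$, where $D$ is their half difference. The half sum and $D$ are independent, and each has variogram $\|\cdot\|^\alpha/2$. The left-hand side therefore equals
$$e^{-\omega^2\sigma^2/2}+e^{-\omega^2\sigma^2/4}\,\mathbb E\chi_\omega\{D(y)\},$$
where $d_1,d_2$ are now the two horizontal increments of $D$ adjacent to $y$.

The variable $D(y)$ has mean $O(L)=o(\ell^H)$ and variance $\|y\|^\alpha/2$. Its covariances with $d_1,d_2$ are $O(1+\ell^{\alpha-1})=o(\ell^H)$, and the covariance matrix of $(d_1,d_2)$ is uniformly nonsingular. Consequently, the conditional density of $D(y)$ at $a$ given $(d_1,d_2)$, multiplied by $\sqrt{\pi\|y\|^\alpha}$, is bounded. It also tends to $1$ uniformly for bounded $(a,d_1,d_2)$. Dominated convergence gives the claim. ∎

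### A.4 Proofs from Subsection 4.2

*Proof of Proposition 1.* The idea is to condition on the coarse parts, which makes distant sites independent, and to show that each change of storm risks a failure of the test.

Since $r\ge\sqrt n$, factors polynomial in $n$ can be absorbed by increasing $C_1$. We may therefore fix $v$. We may also assume $\beta\le n^2$, because otherwise (R1) has probability at most $e^{-n}$. We use Section A.1 with $\rho=m/n$. A bar denotes division by $\lambda$, as in $\bar f_j=f_j/\lambda$ and $\bar v=v/\lambda$.

*Step 1: a square without an owner contains many changes of storm.* If no block owns $U$, some union of blocks covers between one quarter and three quarters of $U$. If this set and its complement both contain a full row of $U$, then every column meets both. Otherwise one of the two contains no full row, and it meets at least $r/4$ rows. In either case, at least $r/4$ sites of $U$ have a neighbor in another block.

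*Step 2: the coarse parts.* Call storm $j$ *active* if $\sup_{\mathcal X}h_j\ge-2L$. The number of storms with $\sup_{\mathcal X} h_j\ge-t$ is Poisson with mean at most $Cn^2e^t$. Hence, except with probability $e^{-n}$,
$$\#\{j:\sup\nolimits_{\mathcal X}h_j\ge-t\}\le n^3e^t\qquad\text{for all }t=0,1,2,\dots\tag{11}$$
In particular, there are then at most $n^6$ active storms.

Call a site *rough* for $h$ if one of the three second-order grid differences of $\bar h$ at that site exceeds $L/m$ in absolute value. Fix a residue class of sites modulo $m$, and let $X$ be the number of its sites that are rough for $h^\circ$.

Take $q$ sites of the class, and at each of them one of the three differences with a sign. By (D2) and $4-\alpha>2$, the resulting sum has mean at most $q/m$ and variance at most $Cq/m^2$. So all $q$ sites are rough with probability at most $(6e^{-cL^2})^q$. Expanding $4^X=(1+3)^X$ over subsets gives
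$$\mathbb E(2^X-1)^2\le\mathbb E4^X-1\le(1+18e^{-cL^2})^{n^2}-1\le e^{-c'L^2}.$$

Let $X_j$ be the corresponding count for $h_j$. The exponential formula for Poisson processes and the Cauchy–Schwarz inequality yield
$$\mathbb E\,2^{\sum_{j\text{ active}}X_j}=\exp\big[\beta n^2\,\mathbb E\{e^{\sup h^\circ}(2^X-1)\}\big]\le2 .$$
Thus, except with probability $2m^2\,2^{-r/(8m^4)}$, at most $r/(8m^2)$ sites in total are rough for some active storm.

Call $x$ *smooth* if $Q_x$ contains no such site. Since $(2R+1)^2\le m^2$, all but at most $r/8$ sites of $U$ are then smooth.

From now on we condition on coarse parts that have this property and satisfy (11). The fine parts remain independent copies of $\xi$.

*Step 3: reduction to a local inequality.* For a smooth site $x\in U$, let $E_x$ be the event that at least one of the following occurs:

- an inactive storm reaches the level $-L$ on $Q_x$;
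- $|\bar\xi_j(x)|>Lm^H$ for some active $j$;
- $|\bar\xi_j(x')-\bar\xi_j(x'')|>L|x'-x''|^H$ for some active $j$ and some $x',x''\in Q_x$.

By (11), (D1) and Gaussian tail bounds, $\mathbb P(E_x)\le e^{-cL^2}$.

Let $F_x$ be the event that $Y$ is not regular at $x$ on the scale $v$. Let $C_x$ be the event that neither $E_x$ nor $F_x$ occurs and $x$ has a neighbor in another block. Steps 4–6 will show that
$$\mathbb P(F_x)+\mathbb P(E_x)\ge\frac\eta4\,\mathbb P(C_x).\tag{12}$$
This inequality implies
$$\mathbb E\big[1_{F_x^c}\,(1+\eta/4)^{1_{C_x\cup E_x}}\big]\le1+2\,\mathbb P(E_x).$$

The three events depend only on the fine parts on $Q_x$. By (D1), they are independent across the sites of a residue class modulo $2m$.

Suppose that $Y$ is regular throughout $U$ and that $U$ has no owner. Then no $F_x$ occurs. By Steps 1 and 2, $C_x\cup E_x$ occurs for at least $r/(32m^2)$ smooth sites in one of the $4m^2$ classes. By Markov's inequality, this has probability at most
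$$4m^2\,(1+2e^{-cL^2})^{n^2}\,(1+\eta/4)^{-r/(32m^2)} .$$
Since $m$ and $1/\eta$ are bounded by powers of $L$, the proposition follows from (12). In proving (12) we may assume $\mathbb P(C_x)>0$.

*Step 4: only flat storms matter.* As $x$ is smooth, each active $\bar h_j$ is within $CR^2L/m\le\ell^{-4}$ of an affine function on $Q_x$. Let $b_j$ be its slope in grid units.

Suppose that neither $E_x$ nor $F_x$ occurs, and let storm $j$ attain the maximum at a site $x'$ with $|x'-x|\le3\ell$. It is active by (R1). For a suitable corner $x''$ of $Q_x$, (R2) gives
$$\|b_j\|(R-3\ell)-CLR^H\le\bar f_j(x'')-\bar f_j(x')\le\bar Y(x'')-\bar Y(x')\le2\bar vR^{\bar H}.$$
Hence $\|b_j\|\le C(\bar v+L)R^{\bar H-1}$.

An increment of $Y$ between two neighboring sites lies between the increments of the storms that are maximal at these sites. So all second differences entering $\hat\varphi_x$ satisfy $|\Delta\bar Y|\le3L+o(\bar v)$. On the other hand, (R3) with $\omega=1$ forces one of them to be at least $\bar v/2$ in absolute value. It follows that $\bar v\le CL$, and therefore $\|b_j\|\le\ell^{-5}$.

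Call an active storm *flat* if $|\bar h_j(x')-\bar h_j(x)|\le\ell^{-3}$ whenever $|x'-x|\le3\ell$. This property depends only on the coarse parts. Let $Y^\flat$ be the maximum of the flat storms. We have shown that, outside $E_x\cup F_x$, every storm that is maximal within distance $3\ell$ of $x$ is flat. In particular,
$$\{Y^\flat\text{ violates (R3) at }x\}\subset E_x\cup F_x.\tag{13}$$

*Step 5: isolating one or two storms.* The values $a_j=\bar f_j(x)$ of the flat storms are independent Gaussian variables with variances of order $m^{2H}$. Let $G$ be the set of vectors $a=(a_j)$ whose two largest entries differ by at most $3L$, and which satisfy $|a_j-\bar h_j(x)|\le Lm^H$ for all $j$.

On $C_x$, two different flat storms are maximal at $x$ and at a neighbor of $x$. Their increments are at most $L+1$ in absolute value, so $a\in G$. Hence $\mathbb P(a\in G)\ge\mathbb P(C_x)$.

For $i=1,2$, let $G_i$ be the image of $G$ under the map that adds $\ell$ to the $i$ largest entries. Apart from ties, this map preserves the order of the entries, so it is an injective piecewise translation. On $G$, it changes the density by a factor of at least $\exp(-C\ell Lm^{-H})\ge1/2$. Thus
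$$\mathbb P(a\in G_i)\ge\mathbb P(C_x)/2,\qquad i=1,2.\tag{14}$$

Now condition on $a\in G_1\cup G_2$. Given $\xi_j(x)$, the increment $\xi_j(x')-\xi_j(x)$ can be represented as
$$\xi_j'(x')-\xi_j'(x)-\big[1-\operatorname{Corr}\{\xi(x),\xi(x')\}\big]\{\xi_j(x)-\xi_j'(x)\},$$
where $\xi_j'$ is an unconditioned copy. For $|x'-x|\le3\ell$, the factor in square brackets is $O(\ell^2m^{-2H})$.

Adding the increments of an independent copy of $\bar\zeta$ turns those of $\bar\xi_j'$ into a standard field $B_j$. By (D2), the added terms have standard deviation $O(\ell m^{H-1})$. Therefore, except with probability $e^{-cL^2}$, all flat storms satisfy
$$\bar f_j=a_j+B_j+O(\ell^{-3}),\qquad|B_j|\le\ell/4,$$
within distance $3\ell$ of $x$. Here the $B_j$ are independent standard fields in grid coordinates centered at $x$.

Label the entries of $a$ in decreasing order. Up to an error $O(\ell^{-3})$, the field $\bar Y^\flat$ then equals $a_1+B_1$ if $a\in G_1$, and it equals $\max(a_1+B_1,a_2+B_2)$ if $a\in G_2$.

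*Step 6: one of the two configurations is detected.* We claim that there are $i\in\{1,2\}$ and $\omega\in\Omega$ such that
$$\big|\mathbb E\{\hat\varphi_x(Y^\flat,\omega/v)\mid a\}-e^{-\omega^2/2}\big|\ge2\eta\qquad\text{for all }a\in G_i.\tag{15}$$
There are three cases.

- If $\bar v\le\sigma/3$, take $i=1$ and $\omega=1$. Given $a$, the second differences of $\bar f_1$ are Gaussian with variance at least $\sigma^2/2$. The expectation is thus at most $e^{-9/4}+o(1)$.
- If $\bar v>\sigma/3$ and $|e^{-\sigma^2/(2\bar v^2)}-e^{-1/2}|\ge3\eta$, take $i=1$ and $\omega=1$ again. By Step 5, the expectation is $e^{-\sigma^2/(2\bar v^2)}+O(\ell^{-3})$.
- In the remaining case, $\bar v/\sigma=1+O(\eta)$. Take $i=2$, and take $\omega$ from Lemma 3. By Step 5 and Lemma 4, the left-hand side of (15) is at least $c\ell^{-H}-C\eta$. This exceeds $2\eta$, because $\ell^{1-H}\ge L^2$.

Since $|\hat\varphi_x-e^{-\omega^2/2}|\le2$, (15) shows that $Y^\flat$ violates (R3) with conditional probability at least $\eta/2$ for every $a\in G_i$. Together with (13) and (14), this proves (12). ∎

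### A.5 Proofs from Subsection 4.3

*Proof of Proposition 2.* We first find a storm that is maximal on many separate islands. We then show that these islands could as well have been produced by different storms.

A function $f$ has an *island* at $x\in\mathcal C_\rho$ over a function $b$ if
$$f>b\ \text{ on }\{\|\cdot-x\|_\infty\le2\rho\},\qquad f<b\ \text{ on }\{3\rho\le\|\cdot-x\|_\infty\le8\rho\}.$$
By Lemma 1, with probability tending to one, $Y$ passes on $U_x$ whenever a storm has an island at $x$ over the maximum of the other storms. The remaining assertions are invariant under shifts of $Y$, so we take $\beta=1$. We use Section A.1 with the given $\rho$.

*Step 1: many islands.* For $u_0>0$, let $u,u'$ be independent with density proportional to $e^{-u}$ on $[u_0,u_0+1]$. Let $f,f'$ be independent storms with these heights. Then $f-f'=u-u'+\Xi$, where $\Xi$ is centered Gaussian with variogram $2\gamma$. The law of $u-u'$ does not depend on $u_0$. Its density is bounded, and it is bounded below on $[-1/2,1/2]$.

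Let $J_x$ be the event that $f$ has an island at $x$ over $f'$ and $(f-f')(x)\in[2\rho^H,3\rho^H]$. Consider
$$B(y)=\rho^{-H}\{\Xi(x+\rho y)-\Xi(x)\},\qquad\|y\|_\infty\le8.$$
Its law does not depend on $\rho$ or $x$. By (D3) and scaling, it has full support among the continuous functions vanishing at $0$. So with positive probability, $B>-1$ on $\{\|y\|_\infty\le2\}$ and $B<-5$ on $\{3\le\|y\|_\infty\le8\}$.

Moreover, $\operatorname{Cov}\{B(y),\Xi(x)\}=O(\rho^{1-H}+\rho^H)$. On $\{|\Xi(x)|\le1/4\}$, the field $B$ is therefore uniformly within $o(1)$ of a field independent of $\Xi(x)$, as $\rho\to0$. Integrating over $u-u'$ gives, for small $\rho$,
$$\mathbb P(J_x)\ge c\rho^H.$$
The bounded density of $u-u'$ also gives $\mathbb P(J_x)\le C\rho^H$ and, for $x\ne x'$,
$$\mathbb P(J_x\cap J_{x'})\le C\rho^H\,\mathbb P\{|\Xi(x)-\Xi(x')|\le\rho^H\}\le C\rho^{2H}\|x-x'\|^{-H}.$$

The number of events $J_x$ that occur thus has mean at least $c\rho^{H-2}$ and second moment at most $C\rho^{2H-4}$. Since $H<1$, the Paley–Zygmund inequality shows that it is at least $K$ with probability at least $p_1>0$. The constant $p_1$ depends neither on $u_0$ nor on the small number $\rho$.

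Fix $u_0$ so large that $\mathbb P(\inf_{\mathcal X} f'\le0)\le p_1/4$. For small $\rho$, the coarse part $h$ of $f$ satisfies $\|h\|_{C^2}\le\rho^{-5}$ except with probability $p_1/4$. With positive probability, exactly two of the $u_j$ lie in $[u_0,u_0+1]$ and all other storms are negative on $\mathcal X$. Given this event, the two storms, in random order, are distributed like $(f,f')$.

For $|I|=K$, let $\mathcal J_I$ be the event that some storm with $u_j\in[u_0,u_0+1]$ and $\|h_j\|_{C^2}\le\rho^{-5}$ has islands at all $x\in I$ over the maximum of the other storms. We have shown that
$$\mathbb P\Big(\bigcup_I\mathcal J_I\Big)\ge3p\tag{16}$$
for some $p>0$ and all small $\rho$.

*Step 2: giving each island its own storm.* Fix $I=\{x_1,\dots,x_K\}$, and put
$$\mathcal N=\{y:\mathbb P(T\in\mathcal A_I\mid Y=y)<\delta\},\qquad q_I=\mathbb P(\mathcal J_I,\ Y\in\mathcal N).$$
Let $Y'$ be an independent copy of the field $Y$. The interval $[u_0,u_0+1]$ has intensity mass less than $1$. By the Mecke formula, there is therefore a deterministic $h$ with $\|h\|_{C^2}\le\rho^{-5}$ such that $f=\xi+h$ satisfies
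$$\mathbb P\{f\text{ has islands at all }x\in I\text{ over }Y',\ \max(Y',f)\in\mathcal N\}\ge q_I .$$

For $i\ge2$, let $O_i^-\subset O_i$ be the closed squares of radii $3\rho$ and $4\rho$ around $x_i$. Let $O_1^-\subset O_1$ be the sets of points of $\mathcal X$ at sup-distance at least $8\rho$ and $6\rho$, respectively, from all of $x_2,\dots,x_K$.

By (D1), the restrictions of $\xi$ to $O_1,\dots,O_K$ are independent. We can thus couple $\xi$ with *independent* copies $\xi_1,\dots,\xi_K$, all independent of $Y'$, such that $\xi_i=\xi$ on $O_i$.

Choose smooth functions $\phi_i$ with values in $[0,1]$, equal to $0$ on $O_i^-$ and to $1$ on $\mathcal X\setminus O_i$, with $\|\phi_i\|_{C^2}\le C\rho^{-2}$. Put
$$\tilde f_i=\xi_i+\tilde h_i,\qquad\tilde h_i=h-3\phi_i/\rho .$$
By Gaussian concentration, $\xi$ and all $\xi_i$ are bounded by $1/\rho$ on $\mathcal X$, except with probability $\epsilon_\rho=(K+1)e^{-c/\rho^2}$. In that case $\tilde f_i\le f$ everywhere, with equality on $O_i^-$ and strict inequality outside $O_i$.

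If $f$ has islands at $I$, then $f<Y'$ outside $\bigcup_iO_i^-$. Hence
$$\max(Y',\tilde f_1,\dots,\tilde f_K)=\max(Y',f).$$
So the following event has probability at least $q_I-\epsilon_\rho$:
$$\max(Y',\tilde f_1,\dots,\tilde f_K)\in\mathcal N,\quad\text{and for each }i,\ \tilde f_i\text{ is strictly the largest of these functions on }U_{x_i}.\tag{17}$$

Replace the $\tilde h_i$ by arbitrary functions $h_i$ with $\|h_i\|_{C^2}\le\rho^{-5}$. By (D3), $\sum_i\|h_i-\tilde h_i\|_{CM}^2\le C\rho^{-15}$. By (10), the event (17) still has probability at least $e^{-C\rho^{-15}}(q_I-\epsilon_\rho)_+^2$.

For small $\rho$, the coarse parts with $\|h\|_{C^2}\le\rho^{-5}$ have intensity mass at least $1$; heights $u\in[-2,0]$ already suffice. At most one ordered $K$-tuple of storms can be strictly maximal on $U_{x_1},\dots,U_{x_K}$, and if there is one, then $T\in\mathcal A_I$. The Mecke formula for $K$-tuples therefore gives
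$$e^{-C\rho^{-15}}(q_I-\epsilon_\rho)_+^2\le\mathbb P(T\in\mathcal A_I,\ Y\in\mathcal N)\le\delta=e^{-\rho^{-16}}.$$

There are at most $\rho^{-2K}\le\exp\{2\rho^{-1}\log(1/\rho)\}$ sets $I$. Hence $\sum_Iq_I\le p$ for small $\rho$, uniformly in $n$. By (16), with probability at least $2p$ there is a set $I$ for which $\mathcal J_I$ occurs and $\mathbb P(T\in\mathcal A_I\mid Y)\ge\delta$. Removing the exceptional event of Lemma 1 completes the proof. ∎

## References

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chenavier, N. and Robert, C. Y. (2025). Limit theorems for squared increment sums of the maximum of two isotropic fractional Brownian fields over a fixed domain. Preprint.

Dombry, C., Engelke, S. and Oesting, M. (2017). Bayesian inference for multivariate extreme value distributions. *Electron. J. Stat.* 11. arXiv:1611.05602.

Dombry, C., Éyi-Minko, F. and Ribatet, M. (2013). Conditional simulation of max-stable processes. *Biometrika* 100, 111–124.

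Dombry, C. and Kabluchko, Z. (2018). Random tessellations associated with max-stable random fields. *Bernoulli* 24, 30–52.

Huser, R., Dombry, C., Ribatet, M. and Genton, M. G. (2019). Full likelihood inference for max-stable data. *Stat* 8, e218.

Jain, S. and Neal, R. M. (2004). A split-merge Markov chain Monte Carlo procedure for the Dirichlet process mixture model. *J. Comput. Graph. Statist.* 13, 158–182.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Robert, C. Y. (2020). Power variations for a class of Brown–Resnick processes. *Extremes* 23, 215–244.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

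Stephenson, A. and Tawn, J. (2005). Exploiting occurrence times in likelihood inference for componentwise maxima. *Biometrika* 92, 213–227.

Thibaud, E., Aalto, J., Cooley, D. S., Davison, A. C. and Heikkinen, J. (2016). Bayesian inference for the Brown–Resnick process, with an application to extreme low temperatures. *Ann. Appl. Stat.* 10, 2303–2324.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *Proceedings of the 31st International Conference on Machine Learning*.

Wang, Y. and Stoev, S. A. (2011). Conditional sampling for spectrally discrete max-stable random fields. *Adv. in Appl. Probab.* 43, 461–483.
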